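# Dynamic Routing without Scheduling in Acyclic Networks: Sample-Path Stability, and Heavy-Traffic Optimality for a Single Origin and Destination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much is lost when the operator of an acyclic queuing network can only assign a path to each arriving job, with no later rerouting, holding or scheduling. First, we analyze shortest-path routing on queue lengths that are discounted steeply with depth. This rule uses no rates. For every sequence of arrivals and service opportunities and every non-idling discipline, it keeps the peak number of jobs within a network-dependent factor of that of a clairvoyant operator with full control. Second, for a single origin and destination with Poisson arrivals and exponential first-in-first-out servers, we construct a routing policy whose mean number of jobs is asymptotically equal, in heavy traffic, to the optimum under full control. Any number of minimum cuts is allowed. This policy uses the rates and imitates a near-optimal full-control policy. It reverts to the shortest-path rule at high backlog, so it inherits the first guarantee up to an additive constant.

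## 1 Introduction

In many networks the operator makes only one decision per job. A navigation service or a source router can choose a path, but it cannot reorder the queues along that path. The consequences of the choice are also delayed, since the job reaches a downstream server only after waiting in every earlier queue. This delay grows with the congestion that the operator is trying to remove.

Wu, Shu, Zhang and Jin [1] proposed a generalized shortest-path policy for the five-server bridge network. They gave a stability criterion for it and observed numerically that its delay is within a few percent of a neural-network benchmark. Their policy relies on preemptive scheduling, and its admissible parameters depend on the rates. We ask whether both of their goals, guaranteed stability and near-optimal delay, can be reached on general acyclic networks by routing alone.

Existing stability results for path selection use further controls or further information. Xie and Jin [2] stabilize acyclic networks without knowing the rates, with the help of sequencing or holding. Sinha and Modiano [3] route on virtual queues driven by the link capacities and add a priority rule. Andrews et al. [4] select paths for adversarial arrivals when capacities are fixed and the load is below one. Results at critical load and on individual sample paths are available for Max-Weight [5, 6], which controls every server.

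For delay, the classical heavy-traffic analysis concerns parallel queues [7]. He, Yang and Yu [8] treat parallel queues reached after a travel delay, using small perturbations of a static split. Laws [9] and Kelly and Laws [10] developed Brownian models of routing in networks. The general optimality theorems of [11, 12] assume control of the servers and complete resource pooling, which here means a unique minimum cut. Convergence of optimal costs without that assumption is known for a class of scheduling problems [13]. Already the numerical example of [1] has two minimum cuts.

Our contributions are the following.

1. A rate-free shortest-path policy whose peak backlog is within a constant factor of the clairvoyant optimum on every sample path. This holds on every acyclic network and under every non-idling discipline (Theorem 1).
2. Two limits for deterministic routing policies: the factor can be exponential in the depth, and with arbitrary origin-destination pairs a directed cycle of three or more links makes it infinite (Proposition 1).
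3. A proof that scheduling, holding and rerouting have no first-order value in heavy traffic on any acyclic Markovian network with one origin and one destination (Theorem 2).

The proofs build on several earlier ideas. The norm in Lemma 1 is an intersection of cylinders, a device from the theory of Skorokhod problems and hysteresis operators [14, 15] that is related to the perceptron cycling theorem [16]. We need its constant to be independent of the weights. Lyapunov functions whose derivatives vanish at empty queues appear in [17], and the use of a stabilizing policy outside a bounded set appears in [18]. Section 4 uses the decomposition of minimum cuts in [19] and the analysis of feedforward first-in-first-out (FIFO) queues in [20].

Section 2 sets up the model. Section 3 proves the sample-path guarantee, Section 4 constructs the asymptotically optimal policy, and Section 5 concludes.

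## 2 Modeling and formulation

The network is a finite acyclic directed graph, possibly with parallel links. Its links $n=1,\dots,N$ are servers with infinite buffers. Every job has an origin and a destination joined by at least one path. An *input* is a sequence of events, each of which is the arrival of a job or a *service opportunity* at a link. The network starts empty, and $X(t)$ is the number of jobs in it.

We compare two kinds of control.

- A *routing policy* assigns a path to each job on arrival, and the path is final. At an opportunity of a nonempty link, one of its jobs moves on. That job is selected by a service discipline that the operator does not control.
- A *full-control policy* keeps jobs at the nodes. At an opportunity of a link, it may move one job from the tail to the head, provided the job can still reach its destination. It may also do nothing.

Both kinds may use the past and may randomize. Full control includes preemptive scheduling, holding and rerouting. A *clairvoyant schedule* is any sequence of full-control moves chosen with knowledge of the entire input.

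Under a routing policy, let $x_n$ be the number of jobs at link $n$. Let $d_n$ be the number of links on a longest path that ends with $n$.

**Definition 1.** For $\beta>1$, the *discounted shortest-path* (DSP) policy assigns each job a path $p$ from its origin to its destination that minimizes
$$Q_p(x)=\sum_{n\in p}\beta^{-d_n}x_n .$$
Ties are broken arbitrarily.

In the *Markovian single-origin-single-destination* (SOSD) model, all jobs have the same origin and destination, and every link lies on a path between them. Arrivals form a Poisson process $A$ of rate $\lambda$. Opportunities at link $n$ form a Poisson process $S_n$ of rate $\mu_n>0$, and these processes are independent. This is the usual model with exponential service times.

Let $\bar\mu$ be the min-cut capacity and let $\delta=\bar\mu-\lambda>0$. The cost of a policy is
$$J=\limsup_{t\to\infty}\frac1t\int_0^t\mathsf E X(s)\,ds .$$
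Little's law relates it to the mean system time. Let $J^*$ be the infimum of $J$ over full-control policies. The number of jobs on the origin side of a minimum cut dominates an M/M/1 queue with rates $\lambda$ and $\bar\mu$. Hence
$$J^*\ge\lambda/\delta. \tag{1}$$

## 3 Stability guarantee for DSP policy

The main result of this section makes no probabilistic assumption and allows any number of origin-destination pairs.

**Theorem 1.** *For every $N$ there is $\beta_0$ with the following property. For every acyclic network with $N$ links and every $\beta\ge\beta_0$, there is a constant $C$ such that, if a routing policy agrees with DSP whenever $X\ge\theta$, where $\theta\ge0$, then*
$$X(t)\le C\Big(\theta+\max_{s\le t}X^*(s)\Big)\qquad\text{for all }t .$$
*This holds for every discipline, every input and every clairvoyant schedule, whose number of jobs is denoted by $X^*$.*

With $\theta=0$, DSP keeps the backlog bounded whenever any schedule does. This covers critical loads, outages and capacities chosen by an adversary. With $\theta>0$, an arbitrary policy, such as a learning algorithm, may be run below the threshold.

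A large discount makes the jobs still travelling toward a link a small relative error in the link costs. The following lemma lets us tolerate such an error without losing any capacity. Its constant must not depend on the weights, because the weights depend on the discount that we are choosing.

### 3.1 A norm for weighted comparisons

Let $\mathcal V=\{-1,0,1\}^N$.

**Lemma 1.** *There is $K=K(N)\ge1$ such that, for every diagonal matrix $W$ with positive entries $w_n$, some norm $\|\cdot\|$ on $\mathbb R^N$ satisfies:*

1. *$|Wu|_\infty\le K\|u\|$ for all $u$.*
2. *If $v\in\mathcal V$ and $v\cdot Wu<\|u\|$, then $s\mapsto\|u+sv\|$ has a nonpositive right derivative at $0$.*

*Proof.* Order the coordinates so that $w_1\ge\dots\ge w_N$. Let $E_k$ be the subspace on which the first $k-1$ coordinates vanish. Distances and projections refer to the inner product $u\cdot Wu'$.

*Step 1: a finite family of subspaces.* Put $\mathcal U_1=\mathcal V$. For $k=2,\dots,N$, obtain $\mathcal U_k$ from $\mathcal U_{k-1}$ by adding a basis of $L\cap E_k$ for every $L$ spanned by a subset of $\mathcal U_{k-1}$.

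A subspace spanned by a subset of $\mathcal U_k$ has the form $L_0+L_1$, where $L_0$ is spanned by old vectors and $L_1\subseteq E_k$ by new ones. For $j\le k$,
$$(L_0+L_1)\cap E_j=(L_0\cap E_j)+L_1 .$$
By induction on $k$, this intersection is spanned by a subset of $\mathcal U_k$.

Put $\mathcal U=\mathcal U_N$ and call the spans of its subsets *flats*. We have shown that $L\cap E_j$ is a flat whenever $L$ is.

Call $k$ a *pivot* of $L$ if $L\cap E_k\ne L\cap E_{k+1}$. Every flat thus has a basis $\{z_k\}\subseteq\mathcal U$, indexed by its pivots, in which the first nonzero entry of $z_k$ is in position $k$.

If $z\in\mathcal U\setminus L$, then $L^+=L+\mathbb Rz$ has the pivots of $L$ and exactly one more, say $k$. Since $L^+\cap E_{k+1}=L\cap E_{k+1}$, no vector of $z+L$ vanishes on the first $k$ coordinates. There are finitely many pairs $(L,z)$, so
$$\operatorname{dist}(z,L)^2\ge w_k/R \tag{2}$$
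for some $R=R(N)\ge1$. Enlarge $R$ so that $|z|_\infty\le R$ on $\mathcal U$.

*Step 2: the norm.* Let $M=1+4N^5R^4$, and define
$$h_k(L)=\sum_{\text{pivots }j\ge k}2^{j-1},\qquad h(L)=h_1(L),\qquad \alpha(L)=\sum_{k=1}^N\frac{M^{h_k(L)}}{w_k}.$$
Adding the pivot $k$ increases $h_j$ for $j\le k$ and leaves the other $h_j$ unchanged. Also $h_k(L^+)\ge h(L)+1$, because the pivots below $k$ contribute less than $2^{k-1}$ to $h(L)$. Therefore
$$\frac{(M-1)M^{h(L)}}{w_k}\le\alpha(L^+)-\alpha(L)\le\frac{NM^{h(L^+)}}{w_k}. \tag{3}$$
In particular, $\alpha(L)<\alpha(\mathbb R^N)$ for every proper flat. Set
$$\|u\|=\max_{L\ne\mathbb R^N}\frac{\operatorname{dist}(u,L)}{\sqrt{\alpha(\mathbb R^N)-\alpha(L)}},$$
where the maximum is over flats. This is a norm because $\{0\}$ is a flat.

*Step 3: verification.* By homogeneity, assume $\|u\|=1$. Then $\operatorname{dist}(u,L)^2+\alpha(L)\le\alpha(\mathbb R^N)$ for all flats. Fix a flat $L$ for which equality holds, possibly $\mathbb R^N$. Let $\bar u=\sum_kt_kz_k$ be the projection of $u$ on $L$.

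Let $L_k$ be spanned by the basis vectors other than $z_k$. By Pythagoras' theorem,
$$t_k^2\operatorname{dist}(z_k,L_k)^2=\operatorname{dist}(u,L_k)^2-\operatorname{dist}(u,L)^2\le\alpha(L)-\alpha(L_k).$$
With (2) and (3), this gives $w_k|t_k|\le(NR)^{1/2}M^{h(L)/2}$. Since $|Wz_k|_\infty\le Rw_k$,
$$|W\bar u|_\infty\le(NR)^{3/2}M^{h(L)/2}. \tag{4}$$
Taking $L=\mathbb R^N$ proves the first claim.

Now let $L$ be proper, let $v\in\mathcal V$ satisfy $v\cdot Wu<1$, and put $g=v\cdot W(u-\bar u)$. If $v\in L$, then $g=0$. Otherwise, with $L^+=L+\mathbb Rv$,
$$\frac{g^2}{\operatorname{dist}(v,L)^2}=\operatorname{dist}(u,L)^2-\operatorname{dist}(u,L^+)^2\ge\alpha(L^+)-\alpha(L).$$
By (2) and (3), $|g|\ge2N^{5/2}R^{3/2}M^{h(L)/2}$. By (4), $g<1+N^{5/2}R^{3/2}M^{h(L)/2}$. Hence $g<0$.

The derivative of $\operatorname{dist}(\cdot,L)^2$ at $u$ in direction $v$ is $2g$. It is therefore nonpositive for every flat attaining the maximum that defines $\|u\|$. This proves the second claim. ∎

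### 3.2 Proof of Theorem 1

Take $\beta_0=4N^2K$ and $w_n=\beta^{-d_n}$, and use the norm of Lemma 1. Let $y_n$ be the number of jobs in the network that still have to be served at link $n$. Then $x\le y$, $|y|_\infty\le X$ and $X\le|y|_1$.

A job counted in $y_n-x_n$ is waiting at a link of smaller depth. Thus
$$0\le w_n(y_n-x_n)\le\frac1\beta\sum_mw_mx_m\le\frac N\beta|Wy|_\infty .$$
By the choice of $\beta_0$,
$$v\in\mathcal V,\quad v\cdot Wx\le0\quad\Longrightarrow\quad v\cdot Wy\le\tfrac14\|y\|. \tag{5}$$

Fix $t$ and let $B=\max_{s\le t}X^*(s)$. We may assume $B\ge1$, since otherwise no job has arrived. Assign to each job of the clairvoyant schedule a path that extends its movements up to time $t$, and define $y^*$ accordingly.

Consider an event up to time $t$. Let $x,y,y^*$ be the values just before it, and let $v\in\mathcal V$ be the increment of $u=y-y^*$. If $X\ge\theta$, then $v\cdot Wx\le0$, as two cases show.

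*Case 1: an arrival.* Here $v\cdot Wx=Q_p(x)-Q_{p^*}(x)\le0$, where $p$ and $p^*$ are the job's paths in the two systems.

*Case 2: an opportunity at $n$.* Only $v_n$ can be nonzero. If $x_n>0$, then $y_n$ decreases by one, so $v_n\le0$. If $x_n=0$, then $v\cdot Wx=0$.

For $s\in[0,1]$, the point $u_s=u+sv$ satisfies $|u_s-y|_\infty\le B+1$. Suppose that $\|u_s\|>C_1(\theta+B)$, where $C_1$ is large in terms of the network and $\beta$. Then $X\ge\theta$, and (5) gives
$$v\cdot Wu_s\le\tfrac14\|u_s\|+\tfrac14\|u_s-y\|+N(B+1)<\|u_s\| .$$
By Lemma 1, the norm cannot increase along the segment while it exceeds $C_1(\theta+B)$. Since $u$ starts at zero, $\|u(t)\|\le C_1(\theta+B)$. Finally, $X(t)\le|u(t)|_1+NB$. ∎

### 3.3 Limits of the guarantee

**Proposition 1.** *Suppose that the servers are FIFO and the routing policy is deterministic.*

1. *On the SOSD network made of $\ell$ stages in series, each with two parallel links, some input makes $X\ge2^{\ell-1}$ while a clairvoyant schedule holds at most one job.*
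2. *Drop the assumption of acyclicity, and let jobs use simple paths between arbitrary pairs of nodes. If the graph has a directed cycle with at least three links, some input makes $X$ unbounded while a clairvoyant schedule holds at most two jobs.*

A particular cyclic network on which FIFO is unstable under every routing, even below critical load, is given in [4].

*Proof.* A *round on $p$* is an arrival for the endpoints of $p$, followed by one opportunity at each link of $p$ in order. A clairvoyant schedule delivers the new job within the round. Since the policy is deterministic, we may build the input adaptively.

*Part 1.* Use only rounds. Let $T_j$ be the number of jobs in the first $j$ stages after a round. A round increases $T_j$ by one if its opportunity at stage $j$ is wasted, and otherwise leaves $T_j$ unchanged.

If $\sum_jT_j$ is unbounded over such inputs, we are done. Otherwise, take an input that maximizes it. No continuation wastes an opportunity, so all $T_j$ remain constant. Also $T_1\ge1$, since otherwise we could serve the first-stage link that the next job does not choose.

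Let $n,n'$ be the links of stage $j+1$. Run rounds that always serve $n$ and alternate between the two links of each earlier stage. Every job passes the first $j$ stages in finite time. Only finitely many jobs are assigned to $n'$, because they never leave. So eventually none of the $T_j$ jobs in the first $j$ stages is assigned to $n'$. Call these jobs old.

Now run rounds that serve $n'$. In each earlier stage, serve a link headed by an old job whenever there is one. No new job overtakes an old one, so nothing enters $n'$ during $T_j$ rounds. No opportunity is wasted, so $n'$ held at least $T_j$ jobs. Hence $T_{j+1}\ge2T_j$.

*Part 2.* Give opportunities only to links of the cycle. A job assigned a path that leaves the cycle is never delivered. Whenever such an assignment occurs, serve the cycle until its links are empty in both systems, and restart. Infinitely many restarts make $X$ unbounded, so assume that they stop.

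Suppose that every job on the cycle is at its last link, and that link $n$ holds $r$ jobs. Let $n'$ be the next link of the cycle.

- Inject one job for the path $(n)$, which the clairvoyant schedule keeps.
- Run $r+1$ rounds on $(n,n')$. By FIFO, link $n$ now holds $r+1$ jobs bound for $n'$.
- Give one opportunity to $n$, which empties the clairvoyant system, and run $r$ rounds on $(n)$.

Again every job on the cycle is at its last link, and $n'$ holds at least $r+1$ jobs. Repeat around the cycle. ∎

## 4 Construction of an asymptotically optimal policy

In this section we consider the Markovian SOSD model. The graph, the service rates and $\beta\ge\beta_0$ are fixed. The positive constants $c,C$, and those in $O(\cdot)$, depend only on these data and may change from line to line.

**Theorem 2.** *Consider an acyclic Markovian SOSD network with FIFO servers. For each $\lambda<\bar\mu$ there is a routing policy, depending on $\lambda$ and the service rates, that agrees with DSP whenever $X\ge\delta^{-5/3}$ and whose cost satisfies*
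$$\lim_{\lambda\uparrow\bar\mu}\frac{J}{J^*}=1 .$$

No condition is placed on the minimum cuts. By Theorem 1, the same policy has a sample-path guarantee even if the stochastic model is wrong.

The policy simulates a nearly optimal full-control policy. It cannot copy the simulated decisions, which are made long after the jobs arrive. We therefore first replace the simulation by a slowly varying process that holds no more jobs. We then show that FIFO queues can track this process through the choice of paths. Between tracking phases, DSP brings the backlog down.

We use the one-dimensional reflection map. Let $\xi$ be right-continuous with left limits and $\xi(0)\ge0$. There is a unique $z=\xi+r\ge0$ such that $r$ is nondecreasing from zero and increases only when $z=0$. It is given by $r(t)=\sup_{s\le t}(-\xi(s))_+$. This formula has three consequences:

- The map $\xi\mapsto z$ is 2-Lipschitz in the supremum norm.
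- The increment of $r$ on an interval is at most the oscillation of $\xi$ there.
- $z(t)\le\xi(0)+\sup_{s\le t}(\xi(t)-\xi(s))$.

We may assume that the router observes all opportunities. While a link is empty, the router can replace its unobserved opportunities by a private Poisson clock of rate $\mu_n$. This changes neither the law of the input nor the movement of jobs.

### 4.1 A slowly varying reference process

For a maximum flow $f$, call link $n$ *saturated* if $f_n=\mu_n$, *unused* if $f_n=0$, and *free* otherwise. By averaging maximum flows, choose $f$ so that each saturated or unused link has that status in every maximum flow.

A node is *active* if it meets a link with positive flow. The *clusters* are the classes of active nodes connected by free links, ignoring directions. The cluster of the destination is *terminal*. It does not contain the origin, since $f$ is maximal. A *bypass* is a directed path of unused links whose endpoints are active and whose inner nodes are not.

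Form a directed graph on the clusters, whose arcs we call *pulls*. Each saturated link gives a pull from the cluster of its head to the cluster of its tail. Each bypass gives a pull from the cluster of its first node to that of its last node. Intuitively, wasting an opportunity on a saturated link pulls one job backward relative to the flow $f$.

The pull graph has no loops or directed cycles. Otherwise, we could complete a cycle by free links and push a small circulation along it. This would give a maximum flow that differs from $f$ on a saturated or unused link.

Every active node has a positive-flow path to the destination, so every cluster can be reached from the terminal one by pulls. Consequently, no pull enters the terminal cluster, and a saturated link leaves every other cluster.

For a nonterminal cluster $i$, define
$$\Gamma_i=\mathbb I\{\text{origin}\in i\}A+\sum_{n\text{ saturated, into }i}S_n-\sum_{n\text{ saturated, out of }i}S_n .$$
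By flow conservation, $\Gamma_i$ has drift $-\delta$ for the cluster of the origin and drift zero otherwise.

**Lemma 2.** *Consider a full-control policy started empty, with $\hat X(t)$ jobs. There are nondecreasing processes $U_e$, one for each pull, that start at zero and are determined by the past, such that*
$$Z_i=\Gamma_i+\sum_{e\text{ into }i}U_e-\sum_{e\text{ out of }i}U_e \tag{6}$$
*has the following properties for nonterminal clusters $i$.*

1. *$Z_i\ge0$ and $\sum_iZ_i\le\hat X$.*
2. *If $e$ enters $i$, then $U_e$ increases at time $t$ only if $Z_i(t)=0$.*
3. *$Z_i(t)\le\sup_{s\le t}(\Gamma_i(t)-\Gamma_i(s))$.*
4. *On any interval, the increment of $U_e$ is at most $C$ times the largest oscillation of the processes $\Gamma_i$.*

*Proof.* For a saturated link $e$, let $Y_e$ count the opportunities at which the policy moves no job. For a bypass $e$, let $Y_e$ count the jobs that have traversed all of it. Attribute each job to the cluster of the last active node it has visited. The number $\hat X_i$ attributed to $i$ is then given by (6) with $Y$ in place of $U$.

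We carry out these pulls only when they become necessary. After each event, as long as some $Z_i$ is negative, increase by one some $U_e<Y_e$ with $e$ entering $i$. Such an $e$ exists: if $U_e=Y_e$ on all pulls into $i$, then $U\le Y$ gives $Z_i\ge\hat X_i\ge0$. The procedure stops because $U\le Y$.

A cluster that receives a pull ends the procedure with $Z_i=0$, which proves property 2. In $\sum_iZ_i$, all pulls cancel except those leaving the terminal cluster, and these appear with a positive sign. Property 1 follows from $U\le Y$.

Thus $Z_i$ is the reflection of $\Gamma_i-\sum_{e\text{ out of }i}U_e$, which gives property 3. On any interval, the total increment of the pulls into $i$ is at most the oscillation of $\Gamma_i$ plus the total increment of the pulls out of $i$. Induction on the acyclic pull graph, starting from clusters with no outgoing pull, gives property 4. ∎

### 4.2 Routing targets

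Divide $Z_i$ equally among the saturated links leaving $i$, and let $z_n$ be the share of link $n$. Put $z_n=0$ for the other links. These are the queue lengths that we will reproduce. They satisfy $|z|_1\le\hat X$.

Choose path flows $\zeta_p\ge0$ with $\sum_{p\ni n}\zeta_p=f_n$, such that $\zeta_p>0$ for every path without unused links. Splitting the flow proportionally at every node gives such a choice. Put $z_{n,p}=\zeta_pz_n/f_n$ for saturated $n\in p$, and $z_{n,p}=0$ otherwise. Write $m\prec_pn$ if $m$ precedes $n$ on $p$.

Let
$$\omega(t)=\big(A(t)-\bar\mu t,\ (S_n(t)-\mu_nt)_n,\ (U_e(t))_e\big).$$
Call a process *regular with rate $r$* if it equals $rt$ plus a linear function of $\omega(t)$ whose coefficients depend only on the fixed data. By flow conservation, each $z_n$ is regular with rate zero.

**Lemma 3.** *There are processes $G_p$, regular with rates $\zeta_p$, such that $\sum_pG_p=A$, each $G_p$ with $\zeta_p=0$ is nondecreasing, and*
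$$\sum_{p\ni n}\Big(G_p-\sum_{m\prec_pn}z_{m,p}\Big)=D_n+z_n\qquad\text{for every link }n. \tag{7}$$
*Here $D_n$ is regular with rate $f_n$, and $D_n=S_n-U_n$ if $n$ is saturated.*

*Proof.* Define $D_n$ as stated on saturated links. On an unused link, let $D_n$ be the sum of $U_e$ over the bypasses containing $n$. We choose $D_n$ on free links so that every node $k$ other than the destination satisfies
$$\mathbb I\{k=\text{origin}\}A+\sum_{n\text{ into }k}D_n=\sum_{n\text{ out of }k}(D_n+z_n). \tag{8}$$
At inactive nodes this already holds. Summed over a nonterminal cluster, it is exactly (6).

Take a spanning tree of free links in each cluster, rooting the terminal tree at the destination. Put $D_n=f_nt$ on the other free links, and solve (8) along each tree from its leaves. Since $ft$ solves these equations when $\omega=0$, each $D_n$ is regular with rate $f_n$.

Now set
$$F_n=D_n+z_n+\sum_{p\ni n}\ \sum_{m\prec_pn}z_{m,p}.$$
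At an inner node $k$, the outgoing double sums exceed the incoming ones by $\sum_{m\text{ into }k}z_m$. By (8), $F$ is therefore a signed origin-destination flow of value $A$.

Extend each bypass $e$ by positive-flow links to an origin-destination path $p(e)$, and put $G_{p(e)}=U_e$. After these path flows and $ft$ are subtracted from $F$, what remains is a signed flow supported on the positive-flow links. It depends linearly on $\omega$.

Every signed flow with this support is a linear combination of paths with $\zeta_p>0$. Indeed, adding a large multiple of $f$ makes it nonnegative, and the graph is acyclic. Fix a linear rule for choosing the coefficients, and add $\zeta_pt$ to them to obtain $G_p$. Put $G_p=0$ on all remaining paths. Then $\sum_{p\ni n}G_p=F_n$, which is (7), and $\sum_pG_p=A$. ∎

### 4.3 Tracking by FIFO queues

Let $a_p(t)$ be the number of jobs assigned to $p$ during $(0,t]$. The *tracking rule* assigns a job arriving at time $t$ to a path that maximizes $G_p(t)-a_p(t-)$.

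Fix $\varepsilon\in(0,1)$ and $T\ge1$, and put
$$\eta=\varepsilon/\delta,\qquad\tau=\delta^{-5/3},\qquad H=T/\delta^2 .$$
From now on, $\delta$ is small in terms of $\varepsilon$ and $T$. The constants $c,C$ depend on neither.

Let $\mathcal G$ be the event that $|\omega(t)-\omega(s)|_\infty\le\eta$ whenever $s,t\in[0,H]$ and $|t-s|\le\tau$. Cover $[0,H]$ by consecutive intervals of length $\tau$. By Lemma 2(4) and $\delta\tau=o(\eta)$, the event $\mathcal G$ holds if each centered Poisson process oscillates by at most $c\eta$ on each of these intervals. The exponential maximal inequality gives
$$1-\mathsf P(\mathcal G)\le C(1+H/\tau)\exp(-c\eta^2/\tau). \tag{9}$$
Since $\eta^2/\tau=\varepsilon^2\delta^{-1/3}$, this tends to zero faster than any power of $\delta$.

**Lemma 4.** *Start the FIFO network with at most $\eta$ jobs, in any positions and on any paths, and apply the tracking rule. On $\mathcal G$, we have $x_n=z_n+O(\eta)$ for all $n$, and $X<\tau$, throughout $[0,H]$.*

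*Proof.* On $\mathcal G$, a regular process $\xi$ with rate $r$ satisfies
$$\xi(t)-\xi(s)=r(t-s)+O\big(\eta+\eta(t-s)/\tau\big),\qquad0\le s\le t\le H. \tag{10}$$
In particular, $z_n=O(\eta H/\tau)=o(\tau)$. Since $\eta/\tau\to0$, no $G_p$ decreases by more than $O(\eta)$ over any interval. For $\zeta_p=0$, this follows from monotonicity.

At an arrival, the deficits $G_p(t)-a_p(t-)$ sum to one, so the chosen path has a positive deficit. Hence
$$a_p(t)\le1+\sup_{s\le t}G_p(s)\le G_p(t)+O(\eta).$$
Because $\sum_p(a_p-G_p)=0$, we obtain $a_p=G_p+O(\eta)$.

Let $x_{n,p}$ count the jobs of path $p$ at link $n$. We prove $x_{n,p}=z_{n,p}+O(\eta)$ by induction on $d_n$. By the induction hypothesis, the number of jobs of path $p$ that enter $n$ during $(0,t]$ is
$$a_p(t)-\sum_{m\prec_pn}\big(x_{m,p}(t)-x_{m,p}(0)\big)=G_p(t)-\sum_{m\prec_pn}z_{m,p}(t)+O(\eta). \tag{11}$$
By (7), $x_n$ is therefore the reflection of a process equal to $D_n+z_n-S_n+O(\eta)$.

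*Case 1: $n$ is not saturated.* The process $D_n+z_n-S_n$ is regular with negative rate. By (10), its increments are at most $O(\eta)$. Hence $x_n=O(\eta)$, as required.

*Case 2: $n$ is saturated.* Here $D_n+z_n-S_n=z_n-U_n$, whose reflection is $z_n$ by Lemma 2(2). The Lipschitz property gives $x_n=z_n+O(\eta)$.

By FIFO, the jobs present at time $t$ are, apart from at most $\eta$ initial jobs, those that entered during some interval $(s,t]$. By (10) and (11),
$$x_{n,p}(t)=\zeta_p(t-s)+O\big(\eta+\eta(t-s)/\tau\big).$$
Summing over $p\ni n$ and using $x_n=o(\tau)$ shows that $t-s\le\tau$. Thus
$$x_{n,p}=\zeta_px_n/f_n+O(\eta)=z_{n,p}+O(\eta).$$

This completes the induction. Finally, $X=|z|_1+O(\eta)=o(\tau)$. ∎

### 4.4 Recovery by DSP

**Lemma 5.** *The DSP policy has cost at most $C/\delta$. Moreover, there is $b_\varepsilon$ such that the following holds for all small $\delta$. From any state with $X_0$ jobs, the first time $\sigma$ at which $X\le\eta$ under DSP is almost surely finite, and*
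$$\mathsf E\int_0^\sigma X\,dt\le\frac{CX_0^2}{\delta}+\frac{b_\varepsilon}{\delta^3}.$$

*Proof.* We smooth the norm of Section 3.2. For a large constant $\Lambda$, let
$$V(y)=\min_q\big\{\|q\|^2+\Lambda|y-q|_2^2\big\}.$$
Then $0\le V(y)\le\|y\|^2\le CX^2$. Let $q$ be the minimizer and put $\pi=2\Lambda(y-q)$. This is a subgradient of $\|\cdot\|^2$ at $q$. Using the same $q$ at $y+v$ gives
$$V(y+v)\le V(y)+\pi\cdot v+\Lambda|v|_2^2 . \tag{12}$$

Since $\Lambda|y-q|_2^2\le\|y\|^2$, we can fix $\Lambda$ so that $\|y-q\|$ and $|W(y-q)|_1$ are both at most $\|y\|/4$. If $y\ne0$, $v\in\mathcal V$ and $v\cdot Wx\le0$, then (5) gives $v\cdot Wq\le\|y\|/2<\|q\|$. Hence $v\cdot\pi\le0$ by Lemma 1.

Apply this to signed unit vectors and to differences of paths. We find that $\pi\ge0$, that $\pi_n=0$ when $x_n=0$, and that the DSP path minimizes $\sum_{n\in p}\pi_n$. The subgradient inequality $\pi\cdot q\ge\|q\|^2$ also gives $\max_n\pi_n\ge cX$.

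Averaging over the path flows $\zeta_p$ shows that $\bar\mu\min_p\sum_{n\in p}\pi_n\le\sum_n\mu_n\pi_n$. By (12), the generator $\mathcal L$ satisfies
$$\mathcal LV\le C-\frac{\delta}{\bar\mu}\sum_n\mu_n\pi_n\le C-c\delta X. \tag{13}$$
Dynkin's formula now gives the first assertion.

Suppose next that $X>\eta$. A link that maximizes $\pi_n$ is nonempty. By (12), for small $\delta$ a service there lowers $V$ by at least $cX$. Put $\Phi=\exp(-\kappa\delta^2V)$. Use $e^r-1\ge r+r^2/2$ for that transition, where $r\ge0$, and $e^r-1\ge r$ for the others. This gives
$$\mathcal L\Phi\ge\Phi\big(-C\kappa\delta^2+c\kappa^2\delta^4X^2\big)\ge\delta^2\Phi$$
when $\kappa$ is large in terms of $\varepsilon$.

Let $\Psi=C_2V/\delta+b_\varepsilon\delta^{-3}(1-\Phi)\ge0$. For a suitable constant $C_2$, (13) yields
$$\mathcal L\Psi\le-2X+(C_3-b_\varepsilon\Phi)/\delta$$
with a constant $C_3$. If $X\ge C_3/\delta$, the right side is at most $-X$. Otherwise $\delta^2V$ is bounded, so $\Phi$ is bounded below in terms of $\varepsilon$, and the same inequality holds for large $b_\varepsilon$.

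Dynkin's formula gives $\mathsf E\int_0^\sigma X\,dt\le\Psi(y(0))$. Since $X>\eta$ before $\sigma$, this also shows that $\sigma$ is finite. ∎

### 4.5 Proof of Theorem 2

*The reference policy.* Take a full-control policy with cost less than $J^*+1$. Averaging over starting times shows that, for some $s$,
$$\mathsf E\Big[\int_s^{s+H}X\,dt+\varepsilon HX(s+H)\Big]\le(1+\varepsilon)H(J^*+1).$$
Generate a fictitious history of length $s$, continue the policy on the true input, and disregard the fictitious jobs. The true jobs then follow a full-control policy started empty, and they are no more numerous.

Apply Lemma 2 to this policy. Since $J^*\le C/\delta$ by Lemma 5,
$$\mathsf E\int_0^H|z|_1\,dt\le H\Big(J^*+\frac{C\varepsilon}\delta\Big),\qquad\mathsf E|z(H)|_1\le\frac C{\varepsilon\delta}. \tag{14}$$
The processes $\Gamma_i$ have nonpositive drift. Lemma 2(3) and Doob's inequality therefore give $\mathsf E|z(H)|_1^3\le CH^{3/2}$. By the Cauchy–Schwarz inequality,
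$$\mathsf E|z(H)|_1^2\le C\varepsilon^{-1/2}T^{3/4}\delta^{-2}. \tag{15}$$

*The routing policy.* The policy works in cycles, each of which starts with at most $\eta$ jobs.

1. **Tracking.** Start a fresh copy of the reference process and reset the counters. Apply the tracking rule for time $H$, stopping early if $X\ge\tau$.
2. **Recovery.** Apply DSP until $X\le\eta$.

This policy agrees with DSP whenever $X\ge\tau$.

*The cost of a cycle.* Condition on the history before the cycle. On $\mathcal G$, Lemma 4 shows that tracking lasts for time $H$ and that $X\le|z|_1+C\eta$ throughout it. In all cases, $X\le\tau+1$ during tracking and at its end. By (9) and Lemma 5, the expected integral of $X$ over the cycle is at most
$$\mathsf E\int_0^H|z|_1\,dt+C\eta H+\frac C\delta\Big(\mathsf E|z(H)|_1^2+\eta^2\Big)+\frac{b_\varepsilon}{\delta^3}+o(1). \tag{16}$$
By (14) and (15), this is at most
$$H\Big(J^*+\frac{C\varepsilon}\delta+\frac{C\varepsilon^{-1/2}T^{3/4}+b_\varepsilon}{T\delta}\Big).$$
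Choose $T$ large in terms of $\varepsilon$. The bound becomes $H(J^*+C\varepsilon/\delta)$.

*The long-run cost.* Let $\nu$ be the number of cycles that start by time $t$. Whether a cycle is counted is known when it starts. The tracking phases of these cycles have total length at most $t+H$, and each has conditional mean length at least $H\,\mathsf P(\mathcal G)$. Hence $H\,\mathsf P(\mathcal G)\,\mathsf E\nu\le t+H$. Summing the costs of the cycles gives
$$J\le\frac{J^*+C\varepsilon/\delta}{\mathsf P(\mathcal G)}.$$

By (1) and (9), $\limsup_{\delta\downarrow0}J/J^*\le1+C\varepsilon$. Let $\varepsilon$ tend to zero sufficiently slowly with $\delta$, and use DSP for the larger values of $\delta$. Routing policies are special cases of full control, so $J\ge J^*$, and the theorem follows. ∎

### 4.6 Evaluation and comparison

Consider the bridge network of [1], with paths $(1,2)$, $(1,3,5)$ and $(4,5)$ and service rates $(0.15,\,0.1,\,0.25,\,0.15,\,0.2)$. The cuts $\{1,4\}$ and $\{2,5\}$ both have the minimum capacity $0.3$. Link 3 is free, and the clusters are the origin, the pair of inner nodes, and the destination.

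For every full-control policy, the process $Z$ of Lemma 2 is then a tandem of two M/M/1 queues with service rate $0.3$. Its mean total length never exceeds $2\lambda/\delta$ and converges to that value. Lemma 2 gives $J^*\ge2\lambda/\delta$, and (16) gives a matching asymptotic upper bound. Thus
$$J\sim J^*\sim0.6/\delta .$$

Under a stable Bernoulli routing, the spare capacities of the two links in each minimum cut sum to $\delta$. The product-form distribution and the Cauchy–Schwarz inequality give a cost of at least
$$\frac{(2\sqrt{0.15})^2+(\sqrt{0.1}+\sqrt{0.2})^2}{\delta}-4\ \ge\ \frac{1.18}{\delta}-4 .$$
Near capacity, dynamic path assignment therefore nearly halves the mean system time in this example. Adding scheduling gives no further improvement to first order.

## 5 Concluding remarks

We compared path assignment with full control of an acyclic queuing network. On every sample path, discounted shortest-path routing loses at most a network-dependent factor in peak backlog. With one origin and one destination, Markovian input and FIFO servers, a suitable routing policy loses nothing to first order in heavy traffic, whatever the structure of the minimum cuts.

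Two questions remain. (i) Our bound on $\beta_0$ is at least doubly exponential in $N$, and we do not know the smallest sufficient discount. (ii) Theorem 2 uses the rates and a nearly optimal full-control policy, and it gives no rate of convergence. It would be useful to learn such a routing policy efficiently, with Theorem 1 bounding the backlog during learning.

## References

[1] Y. Wu, F. Shu, J. Zhang and L. Jin. Learning-based adaptive dynamic routing with stability guarantee for a single-origin-single-destination network. arXiv:2408.14758, 2024.

[2] Q. Xie and L. Jin. Stabilizing queuing networks with model data-independent control. *IEEE Trans. Control Netw. Syst.* 9, 2022.

[3] A. Sinha and E. Modiano. Optimal control for generalized network-flow problems. *IEEE/ACM Trans. Netw.* 26, 2018.

[4] M. Andrews, A. Fernández, A. Goel and L. Zhang. Source routing and scheduling in packet networks. *J. ACM* 52, 2005.

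[5] M. Andrews, K. Jung and A. Stolyar. Stability of the max-weight routing and scheduling protocol in dynamic networks and at critical loads. *Proc. STOC*, 2007.

[6] A. Sharifnassab, J. N. Tsitsiklis and S. J. Golestani. Fluctuation bounds for the Max-Weight policy, with applications to state space collapse. *Stochastic Systems* 10, 2020.

[7] G. J. Foschini and J. Salz. A basic dynamic routing problem and diffusion. *IEEE Trans. Commun.* 26, 1978.

[8] S. He, Y. Yang and Y. Yu. Randomized routing to remote queues. arXiv:2505.04942, 2025.

[9] C. N. Laws. Resource pooling in queueing networks with dynamic routing. *Adv. Appl. Probab.* 24, 1992.

[10] F. P. Kelly and C. N. Laws. Dynamic routing in open queueing networks: Brownian models, cut constraints and resource pooling. *Queueing Systems* 13, 1993.

[11] B. Ata and S. Kumar. Heavy traffic analysis of open processing networks with complete resource pooling: asymptotic optimality of discrete review policies. *Ann. Appl. Probab.* 15, 2005.

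[12] J. G. Dai and W. Lin. Asymptotic optimality of maximum pressure policies in stochastic processing networks. *Ann. Appl. Probab.* 18, 2008.

[13] A. Budhiraja and A. P. Ghosh. Controlled stochastic networks in heavy traffic: convergence of value functions. *Ann. Appl. Probab.* 22, 2012.

[14] P. Dupuis and H. Ishii. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. *Stochastics Stochastics Rep.* 35, 1991.

[15] P. Krejčí. *Hysteresis, Convexity and Dissipation in Hyperbolic Equations.* Gakkōtosho, 1996.

[16] H. D. Block and S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proc. Amer. Math. Soc.* 26, 1970.

[17] S. Meyn. Stability and asymptotic optimality of generalized MaxWeight policies. *SIAM J. Control Optim.* 47, 2009.

[18] B. Liu, Q. Xie and E. Modiano. RL-QN: a reinforcement learning framework for optimal control of queueing systems. *ACM Trans. Model. Perform. Eval. Comput. Syst.* 7, 2022.

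[19] J.-C. Picard and M. Queyranne. On the structure of all minimum cuts in a network and applications. *Math. Programming Study* 13, 1980.

[20] W. P. Peterson. A heavy traffic limit theorem for networks of queues with multiple customer types. *Math. Oper. Res.* 16, 1991.
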